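# An Integral Test for the Convergence Rates of Arithmetic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The division-free Krasulina iteration of Cheon et al. computes a principal component with additions and multiplications only. We determine, up to a constant factor, which exponential rates it can attain when its learning rates are fixed in advance. Consider symmetric matrices whose spectrum lies in an interval of length one, and unit initial vectors with a known lower bound on their overlap with the top eigenspace. Let $\phi$ be positive and nondecreasing. One sequence of learning rates gives error $O_g(e^{-cn\phi(g)})$ for every eigengap $g$, for some $c>0$, if and only if $\int_0^1\phi(g)g^{-3/2}dg<\infty$.

Our learning rates keep the squared norm of every iterate in $[1,3/2]$ without normalization, and they tolerate quasi-polynomially small additive errors. When the target accuracy $\varepsilon$ is given, a random start in dimension $d$ reaches it with constant probability in $O(g^{-1/2}\log(d/\varepsilon))$ iterations, as in the Lanczos method.

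## 1 Introduction

Homomorphic encryption (HE) lets a server add and multiply encrypted numbers, but division must be emulated at considerable cost. This is an obstacle for principal component analysis (PCA), because the usual eigenvector algorithms normalize at every step. Cheon, Choe, Jung, Kim, Lee and Park [3] avoid it with the iteration

$$\mathbf v_{n+1}=\mathbf v_n+\eta_n\big(\|\mathbf v_n\|^2A\mathbf v_n-(A\mathbf v_n,\mathbf v_n)\mathbf v_n\big).\tag{1.1}$$

Their main theorem asserts convergence to a top eigenvector when $A$ is positive semi-definite, its top eigenvalue is simple, $\mathbf v_0$ lies in no other eigenspace, and $\eta_n=\Theta(1/n)$. It gives no rate. It also needs further hypotheses, as we show in Section 2.1.

The server cannot read the iterates, so it is natural to fix the *schedule* $(\eta_n)$ in advance. We ask how fast (1.1) can then converge. The difficulty is that the effective step is $\eta_n\|\mathbf v_n\|^2$. Every step increases the norm, and a larger norm lengthens all later steps.

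### 1.1 Our contribution

Throughout, $A$ is symmetric with spectrum in an interval of length one, and $g$ is its eigengap. The initial vector is a unit vector whose projection on the top eigenspace has norm at least $e^{-K}$, where $K\ge1$ is known. For a random start, $K=O(\log d)$ suffices with constant probability. We leave (1.1) unchanged and choose only its schedule.

**The attainable rates.** For positive nondecreasing $\phi$, one schedule attains a constant multiple of the exponent $\phi(g)$ for all $g$ exactly when
$$\int_0^1\phi(g)\,g^{-3/2}\,dg<\infty$$
(Theorems 1 and 2). Thus $\sqrt g/\log^{1+\epsilon}(e/g)$ is attainable for every $\epsilon>0$. Neither $\sqrt g/\log(e/g)$ nor the Lanczos exponent $\sqrt g$ is attainable, even with negative learning rates.

**Optimal iteration count.** This obstruction disappears if either the target accuracy or the gap is given. Then $O(g^{-1/2}\log(d/\varepsilon))$ iterations suffice from a random start. Independently of the gap, the eigenvalue error is $O(K^2/n^2)$ at every step $n$.

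**Bounded iterates and approximate arithmetic.** The squared norms stay in $[1,3/2]$. Over $T$ steps, arbitrary additive errors of size $\varepsilon\exp(-K-O(\log^6T))$ cost only a factor $2$ and an additive $\varepsilon$ in the error bound. In exact arithmetic we also obtain $k$-PCA with no division at all, when the leading eigenvalues have a known separation.

These results concern iteration counts. The constants are not optimized, we report no implementation, and we make no claim of optimal multiplicative depth.

### 1.2 Prior works

**Eigenvector iterations.** For deterministic gradient iterations of Krasulina and Oja type, Ding, Zhou and Cheng [6] and Xu and Li [18] prove bounds proportional to $1/g$. The recent parameter-free method of Lu, Diakonikolas and Wang [12] also has an unaccelerated rate, and it normalizes. Chou and Wang [4] analyze the unnormalized Oja rule in the streaming model.

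The dependence $1/\sqrt g$ and the bound $O(\log^2d/n^2)$ are classical for the Lanczos method [9]. The former also holds for the power method with tuned momentum [5]. Both methods normalize their iterates, and encrypted power methods approximate the normalization [13]. Every algorithm needs $\Omega(g^{-1/2}\log d)$ matrix-vector products when $d\ge\mathrm{poly}(1/g)$ [16]. Our count is therefore optimal for $\varepsilon=1/d$ in that range.

**Step-size acceleration.** Chebyshev steps for linear iterations go back to Young [19]. Stable orderings are due to Lebedev and Finogenov [11]. Agarwal, Goel and Zhang [1] extend their analysis and suggest concatenating blocks of doubling length. Schedules without a fixed stopping time are studied for convex gradient descent in [17, 20]. These works do not treat the feedback through the norm in (1.1).

We borrow the rearrangement of chords in Lemma 1 from Duffin and Schaeffer [7]. Lemma 2 is a weighted form of the classical van der Corput–Koksma estimate [10]. The integral test resembles Ingham's criterion for the decay of Fourier transforms [8].

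## 2 Preliminaries

**Notations.** We call a real symmetric matrix $A$ *admissible* if its spectrum lies in an interval of length one. Let $\lambda$ be its largest eigenvalue, $E_\lambda$ the eigenspace, and $\Pi$ the orthogonal projection onto $E_\lambda$. The eigenvalue $\lambda$ may be multiple. We say that $A$ *has gap* $g\in(0,1]$ if all other eigenvalues are at most $\lambda-g$. Put $\mu(\mathbf v)=(A\mathbf v,\mathbf v)/\|\mathbf v\|^2$, and let $\theta_n$ be the angle between $\mathbf v_n$ and $E_\lambda$. We always take $\|\mathbf v_0\|=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Division-free Krasulina algorithm

Write $\eta_n=\gamma t_n$ with $0<\gamma\le1$ and $t_n>0$, and put $B=\gamma(\lambda I-A)$. The spectrum of $B$ lies in $\{0\}\cup[\gamma g,\gamma]$. The *spectral distribution* of $\mathbf v\ne0$ gives each eigenvalue of $B$ the fraction of $\|\mathbf v\|^2$ carried by its eigenspace. Denote its mean and variance by $\chi(\mathbf v)$ and $\sigma(\mathbf v)^2$, so that $\chi(\mathbf v)=\gamma(\lambda-\mu(\mathbf v))$. Set
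$$r_n=\|\mathbf v_n\|^2,\qquad\chi_n=\chi(\mathbf v_n),\qquad\sigma_n=\sigma(\mathbf v_n),\qquad h_n=\frac{t_nr_n}{1+t_nr_n\chi_n}.$$

We allow an error $\mathbf f_n$ to be added to the right side of (1.1). The increment in (1.1) is orthogonal to $\mathbf v_n$, and
$$\mathbf v_{n+1}=(1+t_nr_n\chi_n)(I-h_nB)\mathbf v_n+\mathbf f_n,\qquad\|\mathbf v_{n+1}-\mathbf f_n\|^2=r_n+t_n^2r_n^3\sigma_n^2.\tag{2.1}$$
For an interval $J$ of steps, let $P_J(x)=\prod_{i\in J}(1-h_ix)$. Unrolling (2.1) gives
$$\mathbf v_n=\alpha_n(\mathbf y_n+\mathbf z_n),\qquad\mathbf y_n=P_{[0,n)}(B)\mathbf v_0,\qquad\mathbf z_n=\sum_{i<n}\alpha_{i+1}^{-1}P_{(i,n)}(B)\mathbf f_i,\tag{2.2}$$
where $\alpha_n=\prod_{i<n}(1+t_ir_i\chi_i)\ge1$ is nondecreasing. Note that $\Pi\mathbf y_n=\Pi\mathbf v_0$. Suppose there are no errors, $r_n$ is bounded, and $\mathbf y_n\to\Pi\mathbf v_0\neq0$. Then $\alpha_n$ is bounded, so $\mathbf v_n$ converges to a nonzero vector of $E_\lambda$.

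**The hypotheses of [3].** For $A=\operatorname{diag}(1,1-g)$ and $\mathbf v_n=(p_n,q_n)$, iteration (1.1) reads
$$p_{n+1}=p_n(1+\eta_ngq_n^2),\qquad q_{n+1}=q_n(1-\eta_ngp_n^2).\tag{2.3}$$
Take $g=1$, $p_0=q_0=1/\sqrt2$ and $\eta_n=6/(n+1)$. If $\eta_n\min(p_n^2,q_n^2)\ge3$, both coordinates at least double in absolute value, and the inequality persists. It holds at $n=0$, so the iteration diverges although the hypotheses of [3, Theorem 1] are satisfied. Those hypotheses also allow $\Pi\mathbf v_0=0$. The following statement repairs both points and does not require decreasing learning rates.

**Proposition 1.** *Let $A$ be admissible with gap $g$, and let $\Pi\mathbf v_0\ne0$. If $0<\eta_n\le1/2$ and $\sum\eta_n=\infty$, then $1\le r_n\le2$, the iterates converge to a nonzero vector of $E_\lambda$, and*
$$\tan\theta_n\le\tan\theta_0\,\exp\Big(-\frac g2\sum_{i<n}\eta_i\Big).$$

*Proof.* Take $\gamma=1$ and suppose $r_n\le2$, so that $t=\eta_nr_n\le1$. Averaging over the spectral distribution of $\mathbf v_n$ gives
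$$\chi_n-\chi_{n+1}=\frac{2t\sigma_n^2-t^2\,\mathbb E(x-\chi_n)^3}{1+t^2\sigma_n^2}\ge\frac{t\sigma_n^2}{1+t^2\sigma_n^2}.$$
By (2.1), $1/r_n-1/r_{n+1}\le\frac12(\chi_n-\chi_{n+1})$. Summing gives $r_{n+1}\le2$, which closes the induction. Finally $\eta_n/2\le h_n\le1$, and (2.2) gives the remaining claims. □

Unbounded learning rates require a lower bound on the overlap. To see this, take $g=1$ in (2.3). The map $\mathbf v_0\mapsto\mathbf v_n$ is continuous and fixes both coordinate vectors, so some start with $p_0\neq0$ has $p_n^2=q_n^2$. For that start, $r_{n+1}\ge\eta_n^2/4$.

### 2.2 Chebyshev steps

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Put $\vartheta_i=(2i-1)\pi/(2m)$ and $\omega_i=1/(2-2\cos\vartheta_i)$. We call $\omega_1,\dots,\omega_m$ the *list of degree $m$*. It satisfies
$$\mathcal T_m(1-x/2)=\prod_i(1-\omega_ix),\qquad\sum_i\omega_i=m^2/2.$$

**Lemma 1.** *For $0\le y\le4$ and $\Delta\ge0$, we have $\prod_i(|1-\omega_iy|+\omega_i\Delta)\le e^{m\sqrt\Delta}$.*

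*Proof.* Write $y=2-2\cos\vartheta$. Then $|1/\omega_i-y|$ is the product of the two numbers $2|\sin((\vartheta_i\pm\vartheta)/2)|$. These $2m$ numbers are the distances from $e^{\mathrm i\vartheta}$ to the roots of $z^{2m}=-1$. By symmetry, the same multiset arises from some $\vartheta'\in[0,\pi/(2m)]$.

Among all pairings of $2m$ nonnegative numbers, the product of the quantities $ab+\Delta$ over the pairs $\{a,b\}$ is largest when neighbors in sorted order are paired. Indeed, for $a\le b\le a'\le b'$, the product $(ab+\Delta)(a'b'+\Delta)$ is at least that of either other pairing. So we may pair the two smallest numbers and use induction.

The pairing given by $\vartheta'$ is the sorted one, because
$$0\le\vartheta_1-\vartheta'\le\vartheta_1+\vartheta'\le\vartheta_2-\vartheta'\le\dots\le\vartheta_m+\vartheta'\le\pi.$$
The product in the lemma is therefore at most
$$\prod_i\omega_i(2\cos\vartheta'-2\cos\vartheta_i+\Delta)\le\prod_i(1+\omega_i\Delta)=\mathcal T_m(1+\Delta/2)\le\cosh(m\sqrt\Delta).\qquad\square$$

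## 3 Accelerated arithmetic PCA

### 3.1 The schedule

Fix $K\ge1$ and a nondecreasing $\phi:(0,1]\to[0,\infty)$ with
$$S(\phi):=\sum_{i\ge0}2^i\phi(4^{-i})\le1.$$
Let $\gamma=4^{-\kappa}$, where the absolute integer $\kappa\geq 1$ is chosen in the proof of Theorem 1. Put $M=\lceil K/\gamma\rceil$. Define $w_j=2^{j-\kappa}\phi(4^{\kappa-j})$ for $j\ge\kappa$ and $w_j=0$ otherwise. Thus $\sum w_j\le1$.

A *block of level* $k\ge0$ is built as follows.

1. For $0\le j\le k$, take
$$a_{k,j}=\big\lceil2^{k-j}\big(w_j+(k-j+1)^{-2}\big)\big\rceil$$
copies of the list of degree $2^j$. This gives at most $5\cdot2^k$ numbers.
2. Add lists of degree one until there are $N=2^{k+3}$ numbers. Sort them as $s_1\ge\dots\ge s_N$.
3. At position $l\in\{0,\dots,N-1\}$, use $s_{1+\operatorname{rev}(l)}$, where $\operatorname{rev}$ reverses the $k+3$ binary digits of $l$.

The sequence $(t_n)$ consists of $M$ blocks of level $0$, then $M$ blocks of level $1$, and so on. The schedule is $\eta_n=\gamma t_n$. Level $k$ begins at step $8M(2^k-1)$.

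We call $\tau=4^k$ the *scale* of a block of level $k$. Each of its lists has mean at most $2^{k-1}$, and one of them has degree $2^k$. Hence
$$s_1\le\tau/2,\qquad\tau/2\le\sum_is_i\le4\tau.\tag{3.1}$$

### 3.2 Convergence proof

**Theorem 1.** *There are absolute constants $c,C>0$ such that the schedule above, which depends only on $K$ and $\phi$, has the following properties. Let $A$ be admissible with gap $g$, and let $\mathbf v_0$ be a unit vector with $\|\Pi\mathbf v_0\|\ge e^{-K}$.*

*(i) We have $1\le\|\mathbf v_n\|^2\le3/2$ for all $n$, and $\mathbf v_n$ converges to a nonzero vector of $E_\lambda$.*

*(ii) We have $\lambda-\mu(\mathbf v_n)\le CK^2/n^2$ for all $n\ge1$.*

*(iii) For $n\ge CK/\sqrt g$, we have $\tan\theta_n\le\rho_n\tan\theta_0$, where*
$$\rho_n=\exp\Big(-cn\phi(g)-\frac{cn\sqrt g}{\log^2(n\sqrt g/K)}\Big).$$

*(iv) Let $T\ge3$ and $0<\varepsilon\le1$. Suppose that arbitrary errors with $\|\mathbf f_n\|\le\varepsilon\exp(-K-C\log^6T)$ are added at the steps $n<T$. Then for $n\le T$, we have $1/2\le\|\mathbf v_n\|^2\le3/2$, part (ii) holds, and part (iii) holds with the bound $2\rho_n\tan\theta_0+\varepsilon$.*

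To state the converse, fix $K\ge1$. A real sequence $(\eta_n)$ *attains* $\phi$ if for every $g\in(0,1]$ there is $D(g)<\infty$ such that the exact iteration satisfies
$$\sin\theta_n\le D(g)e^{-n\phi(g)}$$
for all $n$, all admissible $A$ with gap $g$, and all unit $\mathbf v_0$ with $\|\Pi\mathbf v_0\|\ge e^{-K}$.

**Theorem 2.** *If a real sequence attains a positive nondecreasing function $\phi$, even on $2\times2$ matrices only, then*
$$\int_0^1\frac{\phi(g)}{g^{3/2}\sqrt{1-g}}\,dg\le2\pi.$$

**Corollary 1.** *Let $\phi$ be positive and nondecreasing. Some schedule attains a positive multiple of $\phi$ if and only if $\int_0^1\phi(g)g^{-3/2}dg<\infty$.*

*Proof.* Necessity is Theorem 2. By monotonicity, finiteness of the integral is equivalent to $S(\phi)<\infty$. Apply Theorem 1 to $\phi/S(\phi)$, and absorb the first $CK/\sqrt g$ steps into $D(g)$. □

**Corollary 2.** *Let $d\ge2$ and $0<p,\varepsilon\le1/2$. Take $\phi=0$ and $K=\log(\sqrt d/(p\varepsilon))$. For admissible $A$ with gap $g$ and $\mathbf v_0$ uniform on the unit sphere, with probability at least $1-p$ we have $\tan\theta_n\le\varepsilon$ for all $n\ge CK/\sqrt g$.*

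*Proof.* A coordinate of a uniform unit vector has absolute value below $p/\sqrt d$ with probability at most $p$. Outside this event, Theorem 1 applies and $\tan\theta_0\le e^K$. For large enough $C$, we have $\rho_n\le e^{-2K}$. □

The schedule in Corollary 2 does not depend on $g$. If instead a gap $g_0$ is known, take $\phi(g)=\sqrt{g_0}/2$ for $g\ge g_0$ and $\phi(g)=0$ otherwise. Then $S(\phi)\le1$, and Theorem 1 gives the exponent $c\sqrt{g_0}$ without knowledge of $\varepsilon$.

The proof of Theorem 1 is an induction. Lemmas 2 and 3 show that blocks contract as long as the norm varies little. Lemmas 4 and 5 show that contraction in turn limits the variation of the norm. Until $\gamma$ is fixed, all constants are independent of $\gamma$.

**Lemma 2.** *Let $F:[0,\infty)\to\mathbb R$ satisfy $F(0)=0$. For an interval $J$ within a block of length $N$ and scale $\tau$,*
$$\sum_{n\in J}F(t_n)\le\frac{|J|}N\sum_{i=1}^NF(s_i)+\sum_{q\ge0}\operatorname{Var}\big(F;[0,4\tau2^{-q}]\big),$$
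*where $\operatorname{Var}$ denotes total variation.*

*Proof.* The set $\{0,\dots,i-1\}$ is a disjoint union of at most $1+\lfloor\log_2i\rfloor$ aligned dyadic intervals. Bit reversal maps such an interval of length $2^b$ to a residue class modulo $N/2^b$. Hence the number of positions in $J$ that use an index at most $i$ differs from $i|J|/N$ by at most $1+\lfloor\log_2i\rfloor$.

Put $s_{N+1}=0$. Summation by parts bounds the error by
$$\sum_i(1+\lfloor\log_2i\rfloor)\,|F(s_i)-F(s_{i+1})|=\sum_{q\ge0}\sum_{i\ge2^q}|F(s_i)-F(s_{i+1})|.$$
It remains to use $s_i\le4\tau/i$, which follows from (3.1). □

Let $\tau(i)$ be the scale of the block containing step $i$. For a small absolute constant $\delta\le2^{-12}$, the induction hypothesis is
$$\sum_{i<n}|r_{i+1}-r_i|\le\delta,\qquad\tau(i)\chi_i\le\delta\quad(i\le n).\tag{$\mathrm H_n$}$$
For $i\le n$, it implies
$$1/2\le r_i\le3/2,\qquad t_i/3\le h_i\le2t_i\le\tau(i).\tag{3.2}$$

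**Lemma 3.** *There are absolute constants $\delta,C_1$ with the following property. Assume $(\mathrm H_n)$, and let $J\subseteq[0,n]$ be an interval within a block of level $k$.*

*(a) If $0\le x\le4^{-k}$, then $0\le P_J(x)\le1$.*

*(b) Let $4^{-j-1}<x\le4^{-j}$ with $0\le j\le k$, and put $\ell=k-j+1$. Then $|P_J(x)|\le\exp(C_1\ell^6)$. If $J$ is the whole block, then $|P_J(x)|\le\exp(-a_{k,j}/128)$.*

*Proof.* Part (a) follows from (3.2). For (b), put $\Delta=2^{-18}\ell^{-4}x$. Cut $J$ greedily into pieces on which $r_i$ stays within $2^{-19}\ell^{-4}$ of its first value. By $(\mathrm H_n)$, the number $Z$ of cuts is at most $2^{19}\ell^4\delta$.

Fix a piece with first value $r$, and put $y=rx\in[x/2,3x/2]$. For small $\delta$, we have $r_i\chi_i\le2\delta4^{2-\ell}x\le\Delta/2$. Thus $|r_i(x-\chi_i)-y|\le\Delta$ on the piece, and
$$|1-h_ix|\le|1-t_ir_i(x-\chi_i)|\le e^{F(t_i)},\qquad F(t):=\log(|1-ty|+t\Delta).$$

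We first sum $F$ over the whole block. Every entry $\omega$ of a list of degree $2^j$ satisfies $\omega y\le1$. Such a list therefore contributes at most $-4^j(y-\Delta)/2\le-1/32$. By Lemma 1, all other lists together contribute at most
$$N\sqrt\Delta\le2^{k-j}\ell^{-2}/64\le a_{k,j}/64.$$
Consequently $\sum_iF(s_i)\le-a_{k,j}/64$.

The function $F$ decreases on $[0,1/y]$ and increases afterwards. Its variation on $[0,t]$ is at most $2ty$ when $ty\le1/2$, and it is always at most $2\log(y/\Delta)+\log(1+2ty)$. Also $4\tau y\le2\cdot4^\ell$ and $y/\Delta\le2^{19}\ell^4$. The error term in Lemma 2 thus consists of $O(\ell)$ terms of size $O(\ell)$ and a geometric tail. It is at most $C_0\ell^2$ for an absolute $C_0$. Adding over the pieces gives
$$\log|P_J(x)|\le-\frac{|J|}N\cdot\frac{a_{k,j}}{64}+(Z+1)C_0\ell^2.$$
This proves the first bound.

If $J$ is the whole block and $Z=0$, Lemma 2 is not needed and there is no error term. If $Z\ge1$, the error is at most $2ZC_0\ell^2\le2^{20}C_0\delta\ell^6$. For small absolute $\delta$, this is at most $2^{\ell-1}\ell^{-2}/128\le a_{k,j}/128$ for every $\ell\ge1$. □

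We now fix $\delta$. Number the blocks $b=0,1,\dots$, and let block $b$ begin at step $n_b$ and have scale $\tau_b$. Let $\mathbb E_b$ denote expectation over the spectral distribution of $\mathbf y_{n_b}$. Define
$$\bar\chi_b=\mathbb E_bx,\qquad V_b=\mathbb E_b\frac{\tau_b^2(x-\bar\chi_b)^2}{1+\tau_bx},\qquad L_b=\log\frac{\|\mathbf y_{n_b}\|^2}{\|\mathbf y_{n_{b+1}}\|^2}.$$

**Lemma 4.** *Assume $(\mathrm H_n)$, $n_{b+1}\le n+1$ and $\tau_b\bar\chi_b\le\delta$. Then*
$$V_b\le C\tau_b(\bar\chi_b-\bar\chi_{b+1}),\qquad\tau_b\bar\chi_{b+1}\le CL_b.\tag{3.3}$$
*Moreover, for $n_{b+1}\le i\le\min(n_{b+2},n+1)$,*
$$\chi(\mathbf y_i)\le C\bar\chi_b,\qquad\tau_b^2\sigma(\mathbf y_i)^2\le CV_b.\tag{3.4}$$

*Proof.* Write $\tau=\tau_b=4^k$ and $R=P_{[n_b,i)}$. We claim that
$$R(x)^2\le\frac C{1+\tau x}\quad(0\le x\le1),\qquad\mathbb E_bR^2\ge c.\tag{3.5}$$
For $x\le1/(4\tau)$, the first bound follows from Lemma 3(a). Otherwise, with $\ell$ as in Lemma 3(b), we have $\tau x\le4^{\ell-1}$ and
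$$R(x)^2\le\exp\big(-2^{\ell-1}\ell^{-2}/64+2C_1(\ell+1)^6\big)\le C4^{-\ell}.$$
For the second bound, (3.1) and (3.2) show that the numbers $h_l$ occurring in $R$ are at most $4\tau$ and have sum at most $40\tau$. Hence $R(x)^2\ge e^{-10}$ for $x\le1/(16\tau)$. This range has probability at least $1/2$ by Markov's inequality, which proves (3.5).

The spectral distribution of $\mathbf y_i$ is that of $\mathbf y_{n_b}$ reweighted by $R^2$. Its variance is at most its second moment about $\bar\chi_b$. Thus (3.5) gives (3.4).

Next let $Q=P_{[n_b,n_{b+1})}^2$. The numbers $h_l$ in this block have sum between $\tau/6$ and $8\tau$. On $[0,1/(4\tau)]$ we therefore have
$$Q(x)\ge e^{-8},\qquad-Q'(x)\ge e^{-8}\tau/3,\qquad Q(x)\ge1-16\tau x.$$
On $(1/(4\tau),1]$, Lemma 3 gives $Q\le e^{-1/64}$. Considering the two ranges separately, we obtain
$$(x-u)\big(Q(u)-Q(x)\big)\ge\frac{c\tau(x-u)^2}{1+\tau x}\qquad(0\le u\le\delta/\tau,\ 0\le x\le1).\tag{3.6}$$
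Take $u=\bar\chi_b$. Since $\mathbb E_bQ\le1$,
$$\bar\chi_b-\bar\chi_{b+1}=\frac{\mathbb E_b[(x-\bar\chi_b)(Q(\bar\chi_b)-Q(x))]}{\mathbb E_bQ}\ge\frac{cV_b}\tau.$$
Finally, use (3.5) with $i=n_{b+1}$, and then (3.6) with $u=0$:
$$\tau\bar\chi_{b+1}\le C\,\mathbb E_b\frac{\tau x}{1+\tau x}\le C(1-\mathbb E_bQ)\le-C\log\mathbb E_bQ=CL_b.\qquad\square$$

**Lemma 5.** *If $\gamma$ is below an absolute constant, then $(\mathrm H_n)$ implies*
$$\tau(i)\chi(\mathbf y_i)\le C\gamma\quad(i\le n+1),\qquad\sum_{i\le n}t_i^2\sigma(\mathbf y_i)^2\le C\gamma.$$

*Proof.* We show by induction that $\tau_b\bar\chi_b\le C\gamma\le\delta$ whenever $n_b\le n+1$. For $b=0$, we have $\bar\chi_0\le\gamma$. Suppose the claim holds before $b$. By (3.3), $\bar\chi_0\ge\dots\ge\bar\chi_b$. For $k\ge1$ with $kM\le b$, it follows that
$$M4^{k-1}\bar\chi_{kM}\le\sum_{b'=(k-1)M}^{kM-1}\tau_{b'}\bar\chi_{b'+1}\le C\sum_{b'=(k-1)M}^{kM-1}L_{b'}.$$
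The numbers $L_{b'}$ are nonnegative. Their total is at most $2K$, because $\|\mathbf y_i\|\ge\|\Pi\mathbf v_0\|\ge e^{-K}$. Hence
$$\sum_{k:\,kM\le b}4^k\bar\chi_{kM}\le\gamma+\frac{CK}M\le C\gamma,\tag{3.7}$$
with a constant independent of $b$. By monotonicity, $\tau_b\bar\chi_b$ is at most the last term of this sum. This completes the induction.

Now telescope the first inequality of (3.3) within each level. By (3.7), the sum of $V_b$ over the blocks contained in $[0,n]$ is at most $C\gamma$. On block $b+1$, the scale is at most $4\tau_b$ and $\sum t_i^2\le256\tau_b^2$. Both assertions follow from (3.4), except on block $0$. There $\chi,\sigma\le\gamma$ and $\sum t_i^2\le16$. □

*Proof of Theorem 1.* We first prove $(\mathrm H_n)$ for $n\le T$ under the assumptions of (iv). This includes the exact iteration, for which $T$ is arbitrary. The statement $(\mathrm H_0)$ holds when $\gamma\le\delta$. Assume $(\mathrm H_n)$ with $n<T$.

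A step $i\le T$ of level $k$ has $2^k\le T$, so $t_i\le\tau(i)\le T^2$. An interval of steps consists of whole blocks and at most two partial blocks. Lemma 3 gives
$$\|P_J(B)\|\le\exp\big(2C_1(1+\log_2T)^6\big)\qquad(J\subseteq[0,n]).$$
Put $\zeta=\varepsilon\gamma T^{-5}$. Choose the constant in (iv) large in terms of $C_1$ and $\gamma$. Then all errors have norm at most $\zeta$, and (2.2) gives
$$\|\mathbf z_i\|\le\zeta e^{-K}\le\zeta\|\mathbf y_i\|\qquad(i\le n+1).\tag{3.8}$$

The functions $\chi$ and $\sigma^2$ are invariant under scaling and are Lipschitz on the unit sphere with an absolute constant. Their values at $\mathbf v_i$ and $\mathbf y_i$ therefore differ by at most $C\zeta$. Lemma 5 yields
$$\tau(i)\chi_i\le C\gamma\quad(i\le n+1),\qquad\sum_{i\le n}t_i^2\sigma_i^2\le C\gamma+CT^5\zeta\le C\gamma.$$
By (2.1), $|r_{i+1}-r_i|\le4t_i^2\sigma_i^2+C\zeta$. Thus $\sum_{i\le n}|r_{i+1}-r_i|\le C\gamma$. These constants do not depend on $\gamma$, so we can fix $\gamma=4^{-\kappa}$ with $C\gamma\le\delta$. This proves $(\mathrm H_{n+1})$.

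The norm bounds now follow from (3.2) and, in the exact case, the monotonicity of $r_n$. From here on, constants may depend on the fixed $\gamma$.

Let step $n$ have level $k$. Then $n<16M2^k$, and $(\mathrm H_n)$ gives
$$\lambda-\mu(\mathbf v_n)\le\delta4^{-k}/\gamma\le CK^2/n^2.$$
This proves (ii).

Let $x\in[\gamma g,\gamma]$, and choose $j\ge\kappa$ with $4^{-j-1}<x\le4^{-j}$. Then $4^{\kappa-j}\ge g$, and $\ell=k-j+1$ satisfies $2^\ell\ge cn\sqrt g/K$. If $n\ge CK/\sqrt g$ with $C$ large, then $\ell\ge3$ and $C_1\ell^6\le a_{k-1,j}/256$.

All $M$ blocks of level $k-1$ are complete. Every other whole block contributes a factor of absolute value at most one, and there is at most one partial block. By Lemma 3,
$$|P_{[0,n)}(x)|\le\exp\big(-Ma_{k-1,j}/128+C_1\ell^6\big)\le\exp(-Ma_{k-1,j}/256).$$
Since $2^\ell/\ell^2$ increases for $\ell\ge3$,
$$Ma_{k-1,j}\ge M2^{k-1-\kappa}\phi(g)+\frac{M2^{\ell-2}}{\ell^2}\ge cn\phi(g)+\frac{cn\sqrt g}{\log^2(n\sqrt g/K)}.$$
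Therefore $\|(I-\Pi)\mathbf y_n\|\le\rho_n\|(I-\Pi)\mathbf v_0\|$. This proves (iii). Since $\rho_n\to0$, the observation after (2.2) completes (i). In the presence of errors, (3.8) gives
$$\tan\theta_n\le\frac{\rho_n\tan\theta_0+\zeta}{1-\zeta}\le2\rho_n\tan\theta_0+\varepsilon,$$
which proves (iv). □

### 3.3 Necessity of the integral condition

We first transfer the rate of the nonlinear iteration to the polynomials $G_n(x)=\prod_{i<n}(1-\eta_ix)$.

**Lemma 6.** *Under the assumptions of Theorem 2, $\limsup_n\frac1n\log|G_n(x)|\le-\phi(x)$ for almost every $x\in(0,1)$.*

*Proof.* Fix $0<a<1/2$. Consider (2.3) with $g\in[a,1]$ and $\mathbf v_0=(\cos\theta,\sin\theta)$, where $0\le\theta\le\arccos e^{-K}$. All these matrices have gap $a$, so $\theta_n\to0$ uniformly and exponentially.

The increment is orthogonal to $\mathbf v_n$. Hence $\|\mathbf v_n\|/\|\mathbf v_{n+1}\|$ is the cosine of the angle between the lines spanned by these vectors, and this angle is at most $\theta_n+\theta_{n+1}$. It follows that $\log\|\mathbf v_n\|$ converges uniformly and exponentially. So does $X_n=gp_n^2=g\|\mathbf v_n\|^2\cos^2\theta_n$. Its limit $X(g,\theta)$ is continuous, and $X(g,0)=g$.

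Given a small $\epsilon>0$, fix $\theta>0$ such that $|X(g,\theta)-g|\le\epsilon$ on $[a,1]$. Every $x\in[a+\epsilon,1-\epsilon]$ equals $X(g,\theta)$ for some $g\ge x-\epsilon$. We discard three null sets of points $x$:

- The values $X(g,\theta)$ for which some $q_n$ vanishes. These are countable, since $q_n$ is a polynomial in $g$ with value $\sin\theta\neq0$ at $g=0$.
- The points $1/\eta_n$ with $\eta_n\ne0$.
- The points with $|x-1/\eta_n|<n^{-2}$ for infinitely many $n$. These form a null set by the Borel–Cantelli lemma.

For any remaining $x$, the ratios
$$\frac{1-\eta_nX_n}{1-\eta_nx}=1+\frac{x-X_n}{1/\eta_n-x}$$
are nonzero and differ from one by a summable sequence. (The ratio is one if $\eta_n=0$.) By (2.3), $q_n/G_n(x)$ has a finite nonzero limit. Since $|q_n|=\|\mathbf v_n\|\sin\theta_n$, we get
$$\limsup_n\tfrac1n\log|G_n(x)|\le-\phi(g)\le-\phi(x-\epsilon).$$
Let $\epsilon$ and $a$ tend to zero along sequences. A monotone function is continuous almost everywhere, so the lemma follows. □

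*Proof of Theorem 2.* By Lemma 6, the polynomials $G_n$ are uniformly bounded on some set $E\subset[0,1]$ of positive measure. The Remez inequality [14] states that $\max_{[0,1]}|G|\le(4/|E|)^n\sup_E|G|$ for polynomials $G$ of degree at most $n$. Thus $\frac1n\log|G_n|$ is uniformly bounded above on $[0,1]$.

For $0<a<1$, consider the probability measure
$$d\nu(x)=\frac{\sqrt a\,dx}{\pi x\sqrt{(x-a)(1-x)}}\qquad(a<x<1).$$
Under $y=1/x$, it becomes the arcsine law on $[1,1/a]$. The classical formula for the potential of this law [15] gives, for every real $t$,
$$\int\log|y-t|\,d\nu\ge\log\frac{1/a-1}4,\qquad\int\log y\,d\nu=2\log\frac{1+1/\sqrt a}2.$$
Since $\log|1-tx|=\log|y-t|-\log y$, subtraction yields
$$\int\log|1-tx|\,d\nu\ge-\log\frac{1+\sqrt a}{1-\sqrt a}.$$
The same lower bound holds for $\frac1n\int\log|G_n|\,d\nu$. The reverse Fatou lemma and Lemma 6 now imply
$$\frac{\sqrt a}\pi\int_a^1\frac{\phi(x)}{x^{3/2}\sqrt{1-x}}\,dx\le\int\phi\,d\nu\le\log\frac{1+\sqrt a}{1-\sqrt a}.$$
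Divide by $\sqrt a$ and let $a\to0$. □

## 4 Application to $k$-PCA

The norm bound also removes the final division used in [3]. The Newton step $\mathbf v\leftarrow\frac12(3-\|\mathbf v\|^2)\mathbf v$ preserves direction and changes $r=\|\mathbf v\|^2$ into $r'$, where
$$1-r'=(1-r)^2(4-r)/4.$$
Starting from $r\in[1/2,3/2]$, it normalizes to accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ steps. In this section, $k$ denotes the number of components.

**Corollary 3.** *Let $0\preceq A\preceq I$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\mathbf u_i$. Suppose $\lambda_i-\lambda_{i+1}\ge g$ for $1\le i\le k$, where $k<d$ and $g>0$ is known. Let $0<p,\varepsilon\le1/2$. Using public constants, public random starts, and exact additions and multiplications, one can compute vectors $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_k$ such that, with probability at least $1-p$, each $\hat{\mathbf u}_i$ is within $\varepsilon$ of $\pm\mathbf u_i$. The number of matrix-vector products is*
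$$O\Big(\frac k{\sqrt g}\log\frac d{pg\varepsilon}\Big).$$

*Proof.* Put $\epsilon=c\varepsilon g^2/k$ and $A_0=A$. At stage $i$, apply Corollary 2 to $A_{i-1}/2$, with gap $g/4$, failure probability $p/k$ and an independent start. Then apply Newton steps. This gives $\hat{\mathbf u}_i$ within $\epsilon$ of a unit top eigenvector of $A_{i-1}$. Set
$$A_i=A_{i-1}-(A_{i-1}\hat{\mathbf u}_i,\hat{\mathbf u}_i)\,\hat{\mathbf u}_i\hat{\mathbf u}_i^t.$$

Let $\mathcal D$ replace the top eigenvalue of a matrix by zero. Then $\|A_i-\mathcal DA_{i-1}\|_F\le C\epsilon$. By Weyl's inequality [2] and induction, the ordered eigenvalues of $A_i$ are within $Ci\epsilon\le g/4$ of those of $\mathcal D^iA$. For $i<k$, the matrix $A_i/2$ is therefore admissible with gap $g/4$, as required.

Fix $1\le i<k$. Let $f(x)=x$ for $x\le\lambda_{i+1}+g/4$ and $f(x)=0$ for $x\ge\lambda_i-g/4$, and interpolate linearly. This function is $(2/g)$-Lipschitz. It has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases.

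We have $f(A_i)=A_i$, $f(A)=\mathcal D^iA$, and $f(\mathcal DA_{l-1})=f(A_{l-1})$ for $l\le i$. Hence
$$\|A_i-\mathcal D^iA\|_F\le\sum_{l=1}^i\|f(A_l)-f(\mathcal DA_{l-1})\|_F\le Ck\epsilon/g.$$
By the Davis–Kahan theorem [2], a perturbation of norm $\Delta$ moves a simple top eigenvector with gap $g$ by at most $C\Delta/g$, up to sign. Thus $\hat{\mathbf u}_{i+1}$ is within $Ck\epsilon/g^2\le\varepsilon$ of $\pm\mathbf u_{i+1}$. Summing the iteration counts of Corollary 2 proves the claim. □

## References

1. Agarwal, N., Goel, S., Zhang, C.: Acceleration via fractal learning rate schedules. In: ICML (2021). arXiv:2103.01338
2. Bhatia, R.: Matrix Analysis. Springer (1997)
3. Cheon, J.H., Choe, H., Jung, S., Kim, D., Lee, D.H., Park, J.H.: Arithmetic PCA for encrypted data. Cryptology ePrint Archive (2023)
4. Chou, C.-N., Wang, M.B.: ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. arXiv:1911.02363 (2019)
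5. De Sa, C., He, B., Mitliagkas, I., Ré, C., Xu, P.: Accelerated stochastic power iteration. arXiv:1707.02670 (2017)
6. Ding, Q., Zhou, K., Cheng, J.: Tight convergence rate of gradient descent for eigenvalue computation. In: IJCAI, pp. 3276–3282 (2020)
7. Duffin, R.J., Schaeffer, A.C.: A refinement of an inequality of the brothers Markoff. Trans. Amer. Math. Soc. **50** (1941)
8. Ingham, A.E.: A note on Fourier transforms. J. London Math. Soc. **9** (1934)
9. Kuczyński, J., Woźniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. **13** (1992)
10. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley (1974)
11. Lebedev, V.I., Finogenov, S.A.: Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys. **11** (1971)
12. Lu, Q., Diakonikolas, J., Wang, P.: Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026 (2026)
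13. Panda, S.: Principal component analysis using CKKS homomorphic scheme. In: CSCML, pp. 52–70 (2021)
14. Remez, E.J.: Sur une propriété des polynômes de Tchebycheff. Comm. Inst. Sci. Kharkow **13** (1936)
15. Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer (1997)
16. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: STOC (2018). arXiv:1804.01221
17. Tsai, C.-E., Fatkhullin, I., Zhang, L., He, N.: Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053 (2026)
18. Xu, Z., Li, P.: A comprehensively tight analysis of gradient descent for PCA. In: NeurIPS (2021)
19. Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32** (1953)
20. Zhang, Z., Lee, J.D., Du, S.S., Chen, Y.: Anytime acceleration of gradient descent. arXiv:2411.17668 (2024)
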